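\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{fact}{Fact}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\qed\medskip}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ketbra}[1]{| #1 \rangle \langle #1 |}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\sQ}{{\mathsf{Q}}}
\newcommand{\sL}{{\mathsf{L}}}
\newcommand{\sA}{{\mathsf{A}}}
\newcommand{\sB}{{\mathsf{B}}}
\newcommand{\pub}{{\mathsf{pub}}}
\newcommand{\eff}{{\mathsf{eff}}}
\newcommand{\err}{{\mathsf{err}}}
\newcommand{\GT}{{\mathrm{GT}}}

\title{Characterizing Worst-Case Privacy Loss in Quantum Communication, with
Trade-off and Direct Sum Results for Arbitrary Distributions}
\author{Claude}
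\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how much two quantum players must reveal
to each other in order to compute a Boolean function. Following Jain,
Radhakrishnan and Sen, privacy loss is measured at the end of the protocol,
against a player who may use a superposition of inputs. Their definition covers
product distributions, and we extend it to all distributions by means of a
simulator. For every total or partial Boolean function $f$, the least worst-case
total privacy loss $\sL(f)$ satisfies
$$\sL(f)+1 = \Theta\big(\log (2+\gamma(f))\big),$$
where $\gamma(f)$ is the approximate $\gamma_2$ norm. For relations, up to a small
change in the error, the loss is determined in the same way by the success
probability of entangled strategies that may abort and do not communicate.

\vspace{0.2cm}
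Under any input distribution, a protocol with privacy losses $k_a$ and $k_b$ can be
replaced, with constant additional error, by one entanglement-assisted classical
message of $(k_a+1)2^{O(k_b+1)}$ bits. This answers a question of Jain,
Radhakrishnan and Sen. We also show that this conclusion fails if the losses are
bounded only under product distributions.

\vspace{0.2cm}
Finally, privacy loss satisfies a {\em Direct Sum} theorem for all relations,
which loses a constant factor, an additive constant per copy and a small constant
in the error. The resulting communication lower bounds hold even for
exponentially small success probability. None of these results restricts the
number of rounds.
\end{abstract}

\section{Introduction}
Let $f \subseteq \cX\times\cY\times\cZ$ be a relation. Alice holds $x\in\cX$, Bob
holds $y\in\cY$, and after exchanging qubits Bob has to name some $z$ with
$(x,y,z)\in f$. We study how much the players must learn about each other's
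inputs, with no limit on how long they talk. A classical player can keep a record
of all the messages. A quantum player can be made to return a message, but can
also run the protocol on a superposition of inputs without being noticed. The
first effect lowers the loss of privacy and the second raises it. Formal
definitions appear in Sec.~\ref{sec:prelim}.

\subsection{Privacy loss}
\subsubsection{Previous works:}
Klauck~\cite{Klauck} studied quantum privacy for classical inputs. Jain,
Radhakrishnan and Sen~\cite{JRS07,JRS08} included superposition attacks, which had
appeared in the lower bound for inner product~\cite{CDNT}. For a product
distribution $\mu_\cX\times\mu_\cY$ they let Bob use the input
$\sum_y\sqrt{\mu_\cY(y)}\ket{y}$, and they define Alice's loss as the mutual
information between her input and his final state. Their general lower bound on
the total loss is the logarithm of the one-way communication complexity under
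product distributions~\cite{JRS08}. For $n$-bit inputs this never exceeds
$O(\log n)$. Montanaro and Winter~\cite{MW} related the information carried by
{\em clean} protocols, which leave nothing behind except the answer, to the
singular values of the communication matrix. Whether unclean protocols can be
more private is an issue raised in~\cite{JRS08}.

Later measures of information add up a cost for every
message~\cite{KLLR,Touchette}. Braverman, Garg, Ko, Mao and Touchette~\cite{BGKMT}
bounded quantum information complexity from below by the logarithm of the
approximate $\gamma_2$ norm. Their argument goes through amortized communication,
and does not apply to a measure that sees only the final state.

\subsubsection{Our results:}
We compare Bob's final state, in relative entropy, with the state produced by a
{\em simulator} that acts on his input register and does not know $x$
(Def.~\ref{def:loss}). This makes sense for every distribution, and for product
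distributions it is exactly the definition of~\cite{JRS08}. Let $\sL_\epsilon(f)$ be
the least sum of the two players' worst-case losses among protocols with
worst-case error $\epsilon$, and let $\sL=\sL_{1/3}$. Let $\gamma(f)$ be the
approximate $\gamma_2$ norm. Let $\eff_\epsilon(f)$ be the inverse of the best
probability of not aborting, among entangled strategies that use no communication
and have error $\epsilon$ when neither player aborts. This probability is required
to be the same on all inputs up to a factor of $2$.

\begin{theorem}[Characterization]\label{thm:char}
\begin{enumerate}
\item For every total or partial Boolean function $f$,
$$\sL(f)+1\quad=\quad\Theta\big(\log(2+\gamma(f))\big).$$
If $f$ is total, the upper bound is attained by the clean zero-error protocol.
\item For every relation $f$ and all $\epsilon,\delta\in(0,1/2)$,
$$\sL_\epsilon(f)=O(\log\eff_\epsilon(f)+1)\qquad\mbox{and}\qquad
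\log\eff_{\epsilon+\delta}(f)\le\delta^{-O(1)}\,(\sL_\epsilon(f)+1).$$
\end{enumerate}
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item For a total Boolean function, neither errors nor unclean protocols reduce
the worst-case total loss by more than a constant factor and an additive
constant.
\item Known estimates of $\gamma$ now give tight privacy bounds. For example, Set
Disjointness on $n$ elements has loss $\Theta(\sqrt n)$, by~\cite{Razborov,LiSh,AA}.
\item For total functions on $n$-bit inputs, $\log(2+\gamma(f))$ equals the logarithm of
the approximate rank up to a constant factor and an additive
$O(\log n)$~\cite{LeSh}. Thus the log-approximate-rank conjecture, which is false
for classical and for quantum communication~\cite{CMS,ABT,SdW}, holds for quantum
privacy loss with a linear relation, up to that additive term. The function used
in those refutations has loss $O(\log n)$, although it needs $n^{\Omega(1)}$ qubits.
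\item Our upper bounds concern the loss only. The protocols may communicate a
great deal, and they offer no protection against a player who is willing to be
caught.
\end{enumerate}

\subsection{Privacy trade-offs}
\subsubsection{Previous works:}
It is shown in~\cite{JRS08} that, under a product distribution, a protocol with
losses $k_a$ and $k_b$ can be compressed to one message of $k_a2^{O(k_b)}$ bits. The
case of non-product distributions is left open there. For classical protocols it
was settled by Ramamoorthy and Rao~\cite{RR}. A single quantum message can be
compressed under a non-product distribution by the method of~\cite{AJMSY}.

\subsubsection{Our results:}
\begin{theorem}[Compressing many rounds]\label{thm:compress}
Let $\mu$ be any distribution on $\cX\times\cY$, and let $\delta\in(0,1/2)$. Suppose a
protocol for a relation $f$ has error $\epsilon$ under $\mu$, and Alice and Bob have
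privacy losses $k_a$ and $k_b$ under $\mu$. Then there is an entanglement-assisted
protocol with error at most $\epsilon+\delta$ under $\mu$ whose only message is a
classical one from Alice, of length
$$(k_a+1)\cdot 2^{O((k_b+1)/\delta^2)}.$$
\end{theorem}
The form of this bound is optimal, because the Index function can be computed
with $b$ bits from Bob and $n/2^b$ bits from Alice. One might hope to get the same
conclusion from bounds on the losses under all product distributions. This is not
possible, so an extension of the definition is needed.

\begin{proposition}\label{prop:gt}
The Greater-Than function $\GT_n$ on $n$-bit integers has a zero-error protocol
in which both losses are $O(1)$ under every product distribution, whereas
$\sQ^{1,\pub}(\GT_n)=\Omega(n)$.
\end{proposition}

\subsection{Direct Sum}
\subsubsection{Previous works:}
Write $f^{\oplus m}$ for the task of solving $m$ instances of $f$. The
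paper~\cite{JRS08} proves a Direct Sum theorem for one-way protocols and, under
product distributions, a weak Direct Sum theorem for two-way protocols. Jain and
Kundu proved Direct Product theorems for one-way protocols~\cite{JK1}, and for
two-way protocols in terms of the quantum efficiency bound of~\cite{LLR} under
product distributions~\cite{JK2}. Sherstov~\cite{Sherstov} proved one for Boolean
functions in terms of $\gamma$. For two-way communication itself, a Direct Sum
theorem with constant-factor loss is false in the distributional
setting~\cite{ATYY}. In the classical case the necessary loss was recently
determined almost exactly~\cite{GYZ}.

\subsubsection{Our results:}
\begin{theorem}[Direct Sum]\label{thm:sum}
Let $f$ be a relation and let $\epsilon,\delta\in(0,1/2)$.
\begin{enumerate}
\item Let $\mu$ be any distribution. If a protocol for $f^{\oplus m}$ has error
$\epsilon$ and losses $k_a,k_b$ under $\mu^m$, then
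$\sQ^{1,\pub,\mu}_{\epsilon+\delta}(f)\le(k_a/m+1)\,2^{O((k_b/m+1)/\delta^4)}$.
\item $\sL_{\epsilon+\delta}(f)\le\delta^{-O(1)}\,\big(\sL_\epsilon(f^{\oplus m})/m+1\big)$.
\item If $f$ is a total Boolean function, then
$\sL(f^{\oplus m})+m=\Theta(m\log(2+\gamma(f)))$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Direct Product]\label{thm:product}
There is a constant $c>0$ such that the following holds for every relation $f$ and
all $\epsilon,\delta\in(0,1/2)$. Suppose that in an entanglement-assisted protocol
Alice sends $a$ qubits and Bob sends $b$ qubits, and that the protocol solves
$f^{\oplus m}$ with probability greater than $2^{-c\epsilon\delta^4m}$ on every input.
Then
$$\sQ^{1,\pub}_{\epsilon+\delta}(f)\le\Big(\frac am+1\Big)2^{O((b/m+1)/\delta^2)}
\qquad\mbox{and}\qquad
\log\eff_{\epsilon+\delta}(f)\le\delta^{-O(1)}\Big(\frac{a+b}m+1\Big).$$
\end{theorem}
In particular, up to the additive constant, the one-way Direct Sum theorem
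survives $O(m)$ qubits of feedback from Bob, spread over any number of rounds.
Neither theorem depends on the size of $\cZ$.

\subsection{Techniques}
A small loss for Alice means that she can steer an $x$-independent state close to
the final state. That state still depends on $y$. The argument of~\cite{JRS08}
removes this dependence by starting from a superposition over both inputs, which
requires them to be independent. Our main step, Lem.~\ref{lem:joint}, combines the
two players' one-sided descriptions into a single input-independent state. It
works separately on each input pair, so the distribution plays no role. The lemma
can be read as an approximate analogue, for families of states, of the operator
space Grothendieck inequality~\cite{PS,RV}. Its proof uses randomly shifted
spectral bands, as in quantum correlated sampling~\cite{DSV}.

The passage from information to strategies with aborts follows the classical
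work~\cite{KLLRX}. The hashing in Thm.~\ref{thm:compress} follows~\cite{BR}, and the
embedding of one coordinate is that of~\cite{BBCR}. In Sec.~\ref{sec:sum} we handle
correlated inputs with resolvents and a chain rule for the operator function
$t\ln t$. We take this idea from OpenAI's recent work on parallel repetition of
entangled games (see~\cite{OpenAI}). It is used there when the information per
coordinate is close to zero. We need, and prove, a substate theorem for this
quantity when it is large.

\subsection{Organization of the paper}
Sec.~\ref{sec:prelim} gives the definitions and basic tools.
Sec.~\ref{sec:compress} proves Thm.~\ref{thm:compress} and Prop.~\ref{prop:gt}.
Sec.~\ref{sec:char} proves Thm.~\ref{thm:char}, and Sec.~\ref{sec:sum} proves
Thms.~\ref{thm:sum} and~\ref{thm:product}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Information Theory}
All sets and dimensions are finite, and $\log$ is to base $2$. For vectors
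$\norm{\cdot}$ is the Euclidean norm, and for operators it is the operator norm.
Identity operators on untouched registers are omitted. For positive semidefinite
operators let $S(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. We use three standard
properties, the last one for states $\rho,\rho',\sigma$ and $p\in[0,1]$:
\begin{gather}
\rho\le K\sigma\ \Longrightarrow\ S(\rho\|\sigma)\le\Tr\rho\cdot\log K,\label{eq:mono}\\
S\Big(\sum_j\rho_j\Big\|\sum_j\sigma_j\Big)\le\sum_jS(\rho_j\|\sigma_j),\label{eq:convex}\\
p\,S(\rho\|\sigma)\le S\big(p\rho+(1-p)\rho'\,\|\,\sigma\big)+1.\label{eq:concave}
\end{gather}

\begin{fact}[Substate Theorem, \cite{JRS07,JN}]\label{fact:substate}
Let $\rho,\sigma$ be states with $S=S(\rho\|\sigma)<\infty$, and let $\eta\in(0,1)$.
There is a state $\rho'$ with $\norm{\sqrt{\rho}\sqrt{\rho'}}_1^2\ge1-\eta$ and
$\rho'\le\frac{1}{1-\eta}2^{(S+1)/\eta}\,\sigma$.
\end{fact}

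\subsection{Communication complexity}
Protocols may use prior entanglement. They are unitary until Bob's final
measurement, and they use the input registers $X,Y$ only as controls. On input
$(x,y)$ the state before the measurement is therefore $\ket x\ket y\psi_{xy}$, where
$\psi_{xy}\in A\otimes B$ is a unit vector on the players' other registers.

A {\em family} is any collection of vectors $\xi=(\xi_{xy})$ in $A\otimes B$, and we
write $\norm{\xi}_\mu^2=\E_\mu\norm{\xi_{xy}}^2$. A {\em solution} is a family $\psi$ of
unit vectors together with, for each $y$, a projective measurement on $B$ with
outcomes in $\cZ$. Its probability of a wrong answer on $(x,y)$ is $\err_{xy}$.
Every solution comes from a protocol: Alice sends a copy of $x$, Bob prepares
$\psi_{xy}$ and returns the copy together with $A$, and Alice erases the copy. So we
identify protocols with solutions. The clean protocol for a function $f$ is the
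solution $\psi_{xy}=\ket{f(x,y)}_B$. A partial function is treated as a relation
that allows every answer outside its domain.

We write $\sQ^{1,\pub}_\epsilon$ for entanglement-assisted one-way complexity from
Alice to Bob, and $\sQ^{1,\pub,\mu}_\epsilon$ for its version with average error under
$\mu$. By Yao's principle, $\sQ^{1,\pub}_\epsilon=\max_\mu\sQ^{1,\pub,\mu}_\epsilon$.

For a matrix $M$, $\gamma_2(M)$ is the least value of
$\max_x\norm{u_x}\cdot\max_y\norm{v_y}$ over all representations
$M_{xy}=\langle u_x,v_y\rangle$. It is a norm, it is submultiplicative under entrywise
products, and it does not increase on taking the real part. For Boolean $f$, let
$\gamma(f)$ be the least $\gamma_2(P)$ over matrices $P$ with entries in $[0,1]$ such
that $|P_{xy}-f(x,y)|\le1/3$ on the domain of $f$. Applying the majority polynomial
of degree $O(j)$ entrywise gives the usual error reduction.

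\begin{fact}\label{fact:amplify}
If $P$ has entries in $[0,1]$ and is within $0.4$ of $f$ on its domain, then for
every $j\ge1$ there is such a matrix $P_j$ within $3^{-j}/2$ of $f$ with
$\gamma_2(P_j)\le(2+\gamma_2(P))^{O(j)}$.
\end{fact}

\begin{definition}[Efficiency]
$\eff_\epsilon(f)$ is the infimum of those $K$ for which there is an entangled
strategy without communication, in which either player may abort, such that on
every input the probability that neither aborts lies in $[1/K,2/K]$ and, given this
event, Bob's answer is wrong with probability at most $\epsilon$.
\end{definition}
This relaxes the quantum efficiency bound of~\cite{LLR}, where the probability of
not aborting does not vary with the input.

\subsection{Privacy loss}
A {\em simulator} for Bob's view is a collection of unit vectors
$\phi_y\in A'\otimes B$, where $A'$ is any register. It does not depend on $x$. Given a
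distribution $\mu$, a family $\psi$ and a simulator $\phi$, define
\begin{gather*}
\Psi_x=\sum_y\sqrt{\mu(y|x)}\,\ket y\psi_{xy},\qquad\rho_x=\Tr_A\ketbra{\Psi_x},\\
\Phi_x=\sum_y\sqrt{\mu(y|x)}\,\ket y\phi_y,\qquad\sigma_x=\Tr_{A'}\ketbra{\Phi_x}.
\end{gather*}
These are Bob's real and simulated views when he uses a superposition of the
inputs that are likely given $x$.

\begin{definition}[Privacy loss]\label{def:loss}
Alice's privacy loss under $\mu$ is
$L_A(\psi,\mu)=\inf_\phi\E_x\,S(\rho_x\|\sigma_x)$. Her worst-case loss is
$L_A(\psi)=\sup_\mu L_A(\psi,\mu)$, the supremum being over all distributions on
$\cX\times\cY$. Bob's loss $L_B$ is defined by exchanging the players. Finally,
$\sL_\epsilon(f)$ is the infimum of $L_A(\psi)+L_B(\psi)$ over solutions with error at
most $\epsilon$ on every input.
\end{definition}

If $\mu$ is a product distribution, then $\sigma_x$ is a fixed state $\sigma$, and
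$\E_xS(\rho_x\|\sigma)=I(X:YB)+S(\E_x\rho_x\|\sigma)$. The simulator
$\phi_y=\sum_x\sqrt{\mu(x)}\ket x\psi_{xy}$ makes the last term vanish. Hence
$L_A(\psi,\mu)=I(X:YB)$, which is the loss of~\cite{JRS08}.

Superposed inputs also account for other undetectable behavior, in the following
sense. Suppose Bob deviates without changing the channel from $XY$ to Alice's final
registers. By uniqueness of the Stinespring dilation, his final state is then
obtained from the honest one by a local operation.

\subsection{Substate Theorem and one-sided factorizations}
\begin{definition}
We write $N_A(\xi)\le K$ if $\xi_{xy}=\sA_x\phi_y$ for some vectors
$\phi_y\in A'\otimes B$ with $\norm{\phi_y}\le1$ and operators $\sA_x:A'\to A$ with
$\norm{\sA_x}^2\le K$. We write $N_B(\xi)\le K$ if $\xi_{xy}=\sB_y\chi_x$ for some vectors
$\chi_x\in A\otimes B'$ with $\norm{\chi_x}\le1$ and operators $\sB_y:B'\to B$ with
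$\norm{\sB_y}^2\le K$.
\end{definition}

\begin{lemma}\label{lem:basic}
The following hold, as do their versions with the players exchanged.
\begin{enumerate}
\item[(a)] $\sqrt{N_A}$ is subadditive, and $N_A$ is submultiplicative under tensor
products.
\item[(b)] The family $(M_{xy}\xi_{xy})$ has $N_A$ at most $\gamma_2(M)^2N_A(\xi)$.
\item[(c)] If $N_A(\xi)\le K$, $N_B(\xi')\le K$, and $O_y$ are contractions on $B$, then
the matrix $\langle\xi'_{xy},O_y\xi_{xy}\rangle$ has $\gamma_2$ norm at most $K$.
\item[(d)] If $N_A(\xi)\le K$, there is a simulator such that $\rho_x\le K\sigma_x$ for all
$\mu$ and $x$, where $\rho_x$ is formed from $\xi$.
\item[(e)] If Alice sends $a$ qubits in a protocol $\psi$, then $N_A(\psi)\le4^a$. In
particular $L_A(\psi)\le2a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given factorizations with $\norm{\sA^i_x}\le n_i$ for $i=1,2$, put $n=n_1+n_2$. Use
the vector $\bigoplus_i\sqrt{n_i/n}\,\phi^i_y$ and the row operator with blocks
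$\sqrt{n/n_i}\,\sA^i_x$, whose squared norm is at most $n^2$. The second claim is
immediate.

(b) Write $M_{xy}=\langle u_x,v_y\rangle$ with $\norm{v_y}\le1$, and use $\sA_x\otimes\bra{u_x}$
and $\phi_y\otimes v_y$.

(c) We have $\langle\sB_y\chi_x,O_y\sA_x\phi_y\rangle=
\langle\sA_x^\dagger\chi_x,\sB_y^\dagger O_y\phi_y\rangle$.

(d) We have $\Tr_A\sA_x\ketbra{\Phi_x}\sA_x^\dagger\le K\Tr_{A'}\ketbra{\Phi_x}$. Make each
$\phi_y$ a unit vector by adding a component along a new basis vector of $A'$. This
only increases $\sigma_x$.

(e) Give Bob half of a fresh EPR pair in place of each qubit from Alice, and let him
carry out his whole part of the protocol. Call the resulting state $\phi_y$. Here
$A'$ consists of his outgoing qubits, the other EPR halves and Alice's initial work
registers. Now let Alice carry out her part, and project each of her outgoing
qubits, together with the matching EPR half, onto an EPR pair. By the
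teleportation identity the result is $2^{-a}\psi_{xy}$. The last claim follows from
(d) and (\ref{eq:mono}).
\qed\end{proof}

\begin{definition}
A solution $\psi$ is {\em $(k_a,k_b,\delta)$-private under $\mu$} if there are families
$\xi^A,\xi^B$ with $N_A(\xi^A)\le2^{k_a}$, $N_B(\xi^B)\le2^{k_b}$,
$\norm{\psi-\xi^A}_\mu\le\delta$ and $\norm{\psi-\xi^B}_\mu\le\delta$.
\end{definition}

\begin{lemma}\label{lem:smooth}
Let $\delta\in(0,1/2)$. A solution with losses $k_a,k_b$ under $\mu$ is
$\big(O(\frac{k_a+1}{\delta^2}),O(\frac{k_b+1}{\delta^2}),\delta\big)$-private under $\mu$.
\end{lemma}
\begin{proof}
By symmetry it is enough to construct $\xi^A$. Take a simulator for which
$S_x=S(\rho_x\|\sigma_x)$ has mean at most $k_a+1$. Put $t=2(k_a+2)/\delta^2$ and
$\eta_x=(S_x+1)/t$. If $\eta_x>1/2$ or $\mu(x)=0$, set $\sA_x=0$.

Otherwise Fact~\ref{fact:substate} gives a state $\rho'\le2^{t+1}\sigma_x$. By Uhlmann's
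theorem it has a purification $\Psi'$, on an enlargement of $A$, with
$\norm{\Psi'-\Psi_x}^2\le2\eta_x$. Since $\Phi_x$ purifies $\sigma_x$, we have $\Psi'=T\Phi_x$ for
an operator $T$ on $A'$ with $\norm{T}^2\le2^{t+1}$. Let $\sA_x$ be $T$ followed by the
projection onto $A$.

In both cases, for $\mu(x)>0$,
$$\sum_y\mu(y|x)\norm{\sA_x\phi_y-\psi_{xy}}^2=\norm{\sA_x\Phi_x-\Psi_x}^2\le2\eta_x.$$
The mean of the right side is at most $\delta^2$.
\qed\end{proof}

\begin{lemma}\label{lem:minimax}
Let $\epsilon,\delta\in(0,1]$. Suppose that for every $\mu$, $f$ has a solution with error
at most $\epsilon$ under $\mu$ that is $(k_a,k_b,\delta)$-private under $\mu$. Then there are
a solution $\psi$ and families with $N_A(\xi^A)\le2^{k_a}$ and $N_B(\xi^B)\le2^{k_b}$ such
that, on every input, $\err_{xy}\le\epsilon+3\delta$ and both $\xi^A_{xy}$ and $\xi^B_{xy}$ are
within $2\sqrt\delta$ of $\psi_{xy}$.
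\end{lemma}
\begin{proof}
To each triple $(\psi,\xi^A,\xi^B)$ obeying the bounds on $N_A$ and $N_B$, assign the
vector with coordinates
$$\err_{xy}+\delta^{-1}\big(\norm{\psi_{xy}-\xi^A_{xy}}^2+\norm{\psi_{xy}-\xi^B_{xy}}^2\big).$$
These vectors form a convex set. Indeed, triples can be mixed by forming
$\sum_i\sqrt{p_i}\ket i\ket i\psi^i$, with one copy of $i$ for each player, and
likewise for $\xi^A$ and $\xi^B$. This preserves both bounds. For every $\mu$, some
vector in the set has $\mu$-average at most $\epsilon+2\delta$. By the minimax theorem,
some vector has all coordinates at most $\epsilon+3\delta\le4$.
\qed\end{proof}

\section{Multi-Round Message Compression}\label{sec:compress}
\subsection{Joint correctors}
The correctors of~\cite{JRS08} are applied by one player at a time. We use the
following two-sided version.

\begin{definition}[Joint corrector]
An {\em $(H_a,H_b)$-corrector} consists of a bipartite vector $\omega$ of arbitrary
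norm, contractions $C_x$ on Alice's side and contractions $D_y$ on Bob's side, such
that $\norm{D_y\omega}^2\le H_a$ and $\norm{C_x\omega}^2\le H_b$ for all $x,y$. It
{\em produces} the family $\zeta_{xy}=(C_x\otimes D_y)\omega$.
\end{definition}
Such a family plainly has $N_A(\zeta)\le H_a$ and $N_B(\zeta)\le H_b$. The next lemma is a
converse, and it needs only approximate one-sided factorizations.

\begin{lemma}\label{lem:joint}
Let $\psi$ be a family of unit vectors. Let $N_A(\xi^A)\le K$ and $N_B(\xi^B)\le K_b$, where
$1\le K_b\le K$, and put
$e_{xy}=\norm{\psi_{xy}-\xi^A_{xy}}+\norm{\psi_{xy}-\xi^B_{xy}}$. For every
$\delta\in(0,1/2)$ there are a fixed bipartite unit vector $\tau$ and an
$(H,K_b)$-corrector, with $0\le\log H=O(\delta^{-2}\log(K/\delta))$, that produces a family
$\zeta$ satisfying
$$\norm{\zeta_{xy}-\tau\otimes\psi_{xy}}\le3e_{xy}+3\delta\qquad\mbox{for all }x,y.$$
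\end{lemma}
\begin{proof}
Write $\xi^A_{xy}=\sA_x\phi_y$ and $\xi^B_{xy}=\sB_y\chi_x$. Let
$\alpha_x=\Tr_{B'}\ketbra{\chi_x}$ and $\beta_y=\Tr_{A'}\ketbra{\phi_y}$. These act on $A$ and
on $B$ respectively, and have trace at most $1$. Alice knows the first and Bob knows
the second. Put $R=K/\delta^2$.

\smallskip
\noindent{\bf The two spectra are aligned.} Fix $(x,y)$. Expand vectors in the
product of eigenbases of $\alpha_x$ and $\beta_y$, with eigenvalues $p_i$ and $q_j$. The
Schmidt decompositions of $\phi_y$ and $\chi_x$ give
$$\xi^A_{ij}=U_{ij}\sqrt{q_j}\ \mbox{ with }\sum_j|U_{ij}|^2\le K,\qquad
\xi^B_{ij}=V_{ij}\sqrt{p_i}\ \mbox{ with }\sum_i|V_{ij}|^2\le K.$$
On the pairs with $q_j<p_i/R$, the squared norm of $\xi^A_{xy}$ is at most
$\sum_ip_iK/R\le\delta^2$. Likewise, on the pairs with $p_i<q_j/R$, the squared norm of
$\xi^B_{xy}$ is at most $\delta^2$. Also $\xi^B_{ij}=0$ when $p_i=0$. Call a pair {\em good} if
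$p_i,q_j>0$ and $|\ln p_i-\ln q_j|\le\ln R$. Since
$\norm{\xi^A_{xy}-\xi^B_{xy}}\le e_{xy}$, the part of $\xi^B_{xy}$ outside the good pairs has
norm at most $e_{xy}+2\delta$.

\smallskip
\noindent{\bf Cutting into bands.} Let $M=\lceil\delta^{-2}\rceil$. For
$\theta\in\{0,\dots,M-1\}$ and integers $n$, put $s_{\theta n}=R^{\theta+nM}$. Let
$P^x_{\theta n}$ and $Q^y_{\theta n}$ be the spectral projections of $\alpha_x$ and $\beta_y$ for
the interval $[s_{\theta n},R^Ms_{\theta n})$. We let $n$ range over a finite set that covers
all nonzero projections. Define
$$\zeta_{xy}=\frac1{\sqrt M}\sum_\theta\ket\theta\ket\theta
\sum_n(P^x_{\theta n}\otimes Q^y_{\theta n})\,\xi^B_{xy},\qquad
\tau=\frac1{\sqrt M}\sum_\theta\ket\theta\ket\theta .$$
The two eigenvalues of a good pair lie in different intervals for at most one value
of $\theta$. Hence
$$\norm{\zeta_{xy}-\tau\otimes\xi^B_{xy}}\le(e_{xy}+2\delta)+\delta\norm{\xi^B_{xy}}.$$
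As $\norm{\xi^B_{xy}}\le1+e_{xy}$, the claimed distance follows.

\smallskip
\noindent{\bf The corrector.} Let $\Gamma=\sum_l\ket l\ket l$ be the unnormalized
maximally entangled vector on a copy of $B'$, held by Alice, and $B'$ itself. Write
$\chi_x=(T_x\otimes I)\Gamma$, so that $T_xT_x^\dagger=\alpha_x$. Set
\begin{gather*}
\omega=\sqrt{\frac{R^MK_b}{M}}\ \sum_{\theta,n}\sqrt{s_{\theta n}}\,\ket{\theta,n}\ket{\theta,n}\,\Gamma,\\
C_x=\sum_{\theta,n}\ket\theta\bra{\theta,n}\otimes\frac{P^x_{\theta n}T_x}{\sqrt{R^Ms_{\theta n}}},\qquad
D_y=\sum_{\theta,n}\ket\theta\bra{\theta,n}\otimes\frac{Q^y_{\theta n}\sB_y}{\sqrt{K_b}} .
\end{gather*}
Then $(C_x\otimes D_y)\omega=\zeta_{xy}$. The operators $C_xC_x^\dagger$ and $D_yD_y^\dagger$ are
block diagonal in $\theta$, with blocks
$$\sum_n\frac{P^x_{\theta n}\alpha_x}{R^Ms_{\theta n}}\le I\qquad\mbox{and}\qquad
\sum_n\frac{Q^y_{\theta n}\sB_y\sB_y^\dagger Q^y_{\theta n}}{K_b}\le I.$$
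So $C_x$ and $D_y$ are contractions. When only one player acts, the other player's
copy of $(\theta,n)$ keeps the terms orthogonal. Therefore
\begin{align*}
\norm{C_x\omega}^2&=K_b\,\E_\theta\sum_n\Tr(P^x_{\theta n}\alpha_x)\le K_b,\\
\norm{D_y\omega}^2&\le R^MK_b\,\E_\theta\sum_ns_{\theta n}\Tr Q^y_{\theta n}\le R^MK_b\Tr\beta_y\le R^MK_b.
\end{align*}
We may take $H=R^MK_b$.
\qed\end{proof}

\paragraph{Remark:} By exchanging the players we may always give the smaller of the
two bounds the role of $K_b$. So, for constant $\delta$, the pairs $(k_a,k_b)$ for which a
solution is $(k_a,k_b,O(\delta))$-private agree, up to constant factors and additive
constants, with the pairs $(\log H_a,\log H_b)$ of correctors that approximate it.

\medskip
A corrector is used through the following {\em experiment with parameter $t>0$}.
Choose an integer $N$ so large that $\lambda=t/N$ satisfies $\lambda\norm{\omega}^2\le1$. The
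players share $N$ copies of
$\sqrt\lambda\,\omega+\sqrt{1-\lambda\norm{\omega}^2}\,\ket\bot\ket\bot$, where $\ket\bot$ is a new
basis vector on which $C_x$ and $D_y$ vanish. On each copy, Alice and Bob perform
two-outcome measurements whose successful Kraus operators are $C_x$ and $D_y$. Let
$S_A$ and $S_B$ be the sets of copies on which they succeed, and put
$r_{xy}=\norm{\zeta_{xy}}^2$. Call $(c,c')$ a {\em false pair} if $c\in S_A$, $c'\in S_B$ and
$c\ne c'$. The copies are independent, so
\begin{equation}\label{eq:exp}
\E|S_A|\le tH_b,\qquad\E[\#\mbox{false pairs}]\le t^2H_aH_b,\qquad
\Pr[S_A\cap S_B=\emptyset]=(1-\lambda r_{xy})^N.
\end{equation}
Given $S_A$ and $S_B$, each copy in $S_A\cap S_B$ is in the state
$\zeta_{xy}/\sqrt{r_{xy}}$. If $\zeta_{xy}$ is within $d$ of a unit vector, this state is
within $2d$ of that vector.

\subsection{Compression to one message}
\begin{lemma}\label{lem:oneway}
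Let $k_a,k_b\ge0$ and $\delta\in(0,1/2)$. If $f$ has a $(k_a,k_b,\delta)$-private solution
with error $\epsilon$ under $\mu$, then one entanglement-assisted classical message of
$\delta^{-O(1)}(k_a+k_b+1)2^{k_b}$ bits solves $f$ with error at most $\epsilon+21\delta$ under
$\mu$.
\end{lemma}
\begin{proof}
Apply Lem.~\ref{lem:joint} with $K=2^{\max(k_a,k_b)}$ and $K_b=2^{k_b}$. The distances
$d_{xy}=\norm{\zeta_{xy}-\tau\otimes\psi_{xy}}$ satisfy $\E_\mu d_{xy}\le9\delta$. The players run
the experiment with $t=4\ln(1/\delta)$. They also share a random function from the
copies to strings of $\lceil\log(t^2HK_b/\delta)\rceil$ bits. If $|S_A|\le tK_b/\delta$, Alice
sends the strings of the copies in $S_A$. Bob takes the first copy in $S_B$ whose
string is in her list, and performs on it the measurement of the solution. If there
is no such copy, he answers arbitrarily. The message has the claimed length.

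Fix an input with $d_{xy}\le1/2$, so that $r_{xy}\ge1/4$. By (\ref{eq:exp}), each of the
following events has probability at most $\delta$: $S_A$ is too large; the two copies in
some false pair have the same string; $S_A\cap S_B$ is empty. If none occurs, Bob
measures a copy in $S_A\cap S_B$. His error is therefore at most
$\err_{xy}+2d_{xy}+3\delta$. This bound is trivial when $d_{xy}>1/2$. Now average over
$\mu$.
\qed\end{proof}

\begin{proofof}{Thm.~\ref{thm:compress}}
Apply Lem.~\ref{lem:smooth} and then Lem.~\ref{lem:oneway}, both with $\delta/21$ in place
of $\delta$.
\end{proofof}

\subsection{Product distributions do not suffice}
\begin{proofof}{Prop.~\ref{prop:gt}}
The one-way lower bound is known; see~\cite[Thm.~1.2]{ATYY}. Consider the clean
protocol under a product distribution. Bob's view is the pure state
$v_x=\sum_y\sqrt{\mu_\cY(y)}\ket y\ket{\GT_n(x,y)}$, so Alice's loss is the entropy of
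$\rho=\E_x\ketbra{v_x}$. Put $t_x=\Pr_{\mu_\cY}[y<x]$. Then
$\norm{v_x-v_{x'}}^2=2|t_x-t_{x'}|$.

For each $i\ge0$, divide $[0,1]$ into $2^i$ equal intervals, and choose one $v_x$ for
each interval that contains some $t_x$. Let $V_j$ be the span of the vectors chosen
at levels $i\le j$, and let $V_{-1}=0$. Then $\dim V_j\le2^{j+1}$, and $\rho$ has weight at
most $2^{1-j}$ outside $V_j$. So its weight $w_j$ on $V_j\ominus V_{j-1}$ is at most
$2^{2-j}$. Measuring $j$ does not decrease entropy, and thus
$S(\rho)\le\sum_jw_j(j+1-\log w_j)=O(1)$.

For Bob's loss, give the answer qubit to Alice. This can only increase her
information, and the same argument then applies.
\end{proofof}

\section{Characterization of Privacy Loss}\label{sec:char}
\subsection{Lower bounds}
\begin{lemma}\label{lem:lower}
There is a constant $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and
$k\ge0$. Suppose that for every $\mu$, $f$ has a solution with error at most $\epsilon$
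under $\mu$ that is $(k,k,\delta)$-private under $\mu$. Then
$\log\eff_{\epsilon+O(\sqrt\delta)}(f)=O(\delta^{-3}(k+1))$. If $f$ is Boolean and
$\epsilon\le1/3$, then $\log(2+\gamma(f))=O(k+1)$.
\end{lemma}
\begin{proof}
Take $\psi,\xi^A,\xi^B$ from Lem.~\ref{lem:minimax}. By Lem.~\ref{lem:joint} there is an
$(H,2^k)$-corrector, with $\log H=O(\delta^{-3}(k+1))$, whose family is within
$O(\sqrt\delta)$ of $\tau\otimes\psi$ on every input. In particular $r_{xy}=1\pm O(\sqrt\delta)$.

Run the experiment with $t=\delta/(2^kH)$. A player aborts if he or she succeeds on no
copy. Otherwise Bob measures his first successful copy. By (\ref{eq:exp}), a false
pair exists with probability at most $\delta t$, and $S_A\cap S_B$ is nonempty with
probability $t(1\pm O(\sqrt\delta))$. If neither player aborts and there is no false
pair, then $S_A$ and $S_B$ consist of the same single copy. So the probability that
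neither aborts is $t(1\pm O(\sqrt\delta))$, which lies in $[0.7t,1.4t]$ when $\delta_0$ is small.
The conditional error is at most $\epsilon+O(\sqrt\delta)$. This proves the first claim.

Now let $f$ be Boolean, and let $O_y$ be Bob's projection for the answer $1$. By
Lem.~\ref{lem:basic}(c), the matrix $\mathrm{Re}\langle\xi^B_{xy},O_y\xi^A_{xy}\rangle$ has $\gamma_2$
norm at most $2^k$. Each entry is within $\eta=O(\sqrt\delta)$ of the probability that the
solution answers $1$. Add $\eta$ to all entries and divide by $1+2\eta$. For small
$\delta_0$ the result has entries in $[0,1]$ and is within $0.4$ of $f$.
Fact~\ref{fact:amplify} completes the proof.
\qed\end{proof}

\subsection{Upper bounds}
Relative entropy is not continuous uniformly in the dimension, so one good
approximation to $\psi$ does not bound the loss. A geometrically converging sequence
of approximations does.

\begin{lemma}\label{lem:series}
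Let $\psi$ be a family of unit vectors and let $K\ge2$. Suppose that for every $j\ge1$
there is a family $\xi^j$ with $N_A(\xi^j)\le K^j$ and
$\max_{x,y}\norm{\psi_{xy}-\xi^j_{xy}}\le3^{-j}$. Then $L_A(\psi)=O(\log K)$, and one
simulator achieves this for all $\mu$. The same holds for Bob.
\end{lemma}
\begin{proof}
Put $\xi^0=0$ and $\Delta^j=\xi^j-\xi^{j-1}$. Then
\begin{equation}\label{eq:diff}
\psi=\sum_{j\ge1}\Delta^j,\qquad\norm{\Delta^j_{xy}}\le4\cdot3^{-j},\qquad N_A(\Delta^j)\le4K^j .
\end{equation}
For each $j$, take the simulator that Lem.~\ref{lem:basic}(d) gives for $\Delta^j$. Mix
these with weights $2^{-j}$, keeping $j$ in $A'$. The resulting vectors $\phi_y$ are
supported on a finite-dimensional subspace of $A'$, so they form a simulator.

Fix $\mu$ and $x$. Let $\rho$ and $\rho_j$ be the views formed from $\psi$ and $\Delta^j$. The
simulated view is $\sigma=\sum_j2^{-j}\sigma_j$, where $\rho_j\le4K^j\sigma_j$. Also
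$\Tr\rho_j\le16\cdot9^{-j}$. By the Cauchy--Schwarz inequality,
$\rho\le\bar\rho:=\sum_j2^j\rho_j$, and $c=\Tr\bar\rho$ lies in $[1,5]$. Thus $\bar\rho/c$ is a
mixture in which $\rho$ has weight $1/c$. By (\ref{eq:concave}), (\ref{eq:convex}) and
(\ref{eq:mono}), in this order,
$$S(\rho\|\sigma)\le c+c\,S(\bar\rho/c\,\|\,\sigma)
\le c+\sum_j2^j\Tr\rho_j\cdot\log(4^{j+1}K^j)=O(\log K).$$
\qed\end{proof}

\begin{lemma}\label{lem:normalize}
Let $K\ge1$. Suppose that $N_A(\zeta)\le K$, $N_B(\zeta)\le K$, and
$r_{xy}=\norm{\zeta_{xy}}^2\in[2/3,4/3]$ for all $x,y$. Then
$\psi_{xy}=\zeta_{xy}/\sqrt{r_{xy}}$ satisfies $L_A(\psi)+L_B(\psi)=O(\log K+1)$.
\end{lemma}
\begin{proof}
By Lem.~\ref{lem:basic}(c), $\gamma_2(r)\le K$. We have $r^{-1/2}=\sum_{l\ge0}c_l(1-r)^l$
entrywise, with $0<c_l\le1$. Let $\xi^j$ be $\zeta$ multiplied entrywise by the sum of the
terms with $l\le j$. Since $|1-r_{xy}|\le1/3$, the family $\xi^j$ is within $3^{-j}$ of
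$\psi$. By Lem.~\ref{lem:basic}(b), both $N_A(\xi^j)$ and $N_B(\xi^j)$ are at most
$K(j+1)^2(1+K)^{2j}=(2K)^{O(j)}$. Apply Lem.~\ref{lem:series}.
\qed\end{proof}

\begin{proofof}{Thm.~\ref{thm:char}}
The lower bounds on $\sL$ follow from Lems.~\ref{lem:smooth} and~\ref{lem:lower}. For
part~1 we use the parameter $\delta_0$, and for part~2 a small constant multiple of
$\delta^2$.

For the upper bound in part~2, take a strategy whose probability of not aborting
lies in $[1/K,2/K]$. After purification, its unnormalized state when neither player
aborts is $(C_x\otimes D_y)\omega$, for a unit vector $\omega$ and contractions $C_x,D_y$.
Multiply this family by $\sqrt{2K/3}$ and apply Lem.~\ref{lem:normalize}. The error of
the resulting solution is the conditional error of the strategy.

For the upper bound in part~1, let $P$ attain $\gamma(f)$, and put
$$\zeta_{xy}=\tfrac{2}{\sqrt3}\big((1-P_{xy})\ket0_B+P_{xy}\ket1_B\big).$$
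Its squared norms lie in $[2/3,4/3]$. By Lem.~\ref{lem:basic}(a,b), both $N_A(\zeta)$ and
$N_B(\zeta)$ are $O((1+\gamma(f))^2)$. The normalized family has error at most $1/5$, and
Lem.~\ref{lem:normalize} bounds its loss. If $f$ is total, take $P_j$ from
Fact~\ref{fact:amplify}. The families $(1-P_j)\ket0+P_j\ket1$ then approximate the clean
protocol as required by Lem.~\ref{lem:series}, for both players, with
$K=(2+\gamma(f))^{O(1)}$.
\end{proofof}

\section{Direct Sum and Direct Product}\label{sec:sum}
\subsection{The entropy gap of a factorization}
Let $F(t)=t\ln t$. Given a factorization $\xi_{xy}=\sA_x\phi_y$, with no bound on the
norms, put $a_x=\sA_x^\dagger\sA_x$ and $\bar a_y=\E_\mu[a_x\,|\,y]$. The {\em gap} of the
factorization under $\mu$ is
$$G=\E_\mu\,\big\langle\phi_y,\big(F(a_x)-F(\bar a_y)\big)\phi_y\big\rangle .$$
It is nonnegative, as Eq.~(\ref{eq:gap}) below shows. The gap of a factorization
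$\sB_y\chi_x$ is defined symmetrically. We first prove a substate theorem for the gap,
and then a chain rule.

\begin{lemma}\label{lem:gap}
Let $\psi$ be a family of unit vectors and let $\delta\in(0,1/2)$. Suppose that
$\xi_{xy}=\sA_x\phi_y$ has gap $G$ and $\norm{\psi-\xi}_\mu\le\delta$. Then there is a family
$\xi'$ with $N_A(\xi')\le2^{O((G+1)/\delta^2)}$ and $\norm{\psi-\xi'}_\mu\le6\delta$.
\end{lemma}
\begin{proof}
We drop the subscripts $x,y$. For $u>0$, put $R_u=u(a+u)^{-1}$ and
$\bar R_u=u(\bar a+u)^{-1}$. Since $\E[a|y]=\bar a$, the formula
$F(t)=\int_0^\infty\big(\frac t{1+u}-1+\frac u{t+u}\big)du$ gives
$$\E[F(a)-F(\bar a)\,|\,y]=\int_0^\infty\E[R_u-\bar R_u\,|\,y]\,du.$$
Expanding the product and using $\E[a|y]=\bar a$ again, we find
$$\E\big[(\bar R_u-R_u)(a+u)(\bar R_u-R_u)\,\big|\,y\big]=u\,\E[R_u-\bar R_u\,|\,y].$$
As $a+u\ge\sA^\dagger\sA$, it follows that
\begin{equation}\label{eq:gap}
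G\ \ge\ \int_0^\infty\E\,\norm{\sA(\bar R_u-R_u)\phi}^2\,\frac{du}u .
\end{equation}

Let $P_j$ be the spectral projection of $a_x$ for $[e^j,e^{j+1})$. Here $j$ ranges over a
finite set of integers that covers the positive spectra of all the $a_x$. Then
$\sA=\sum_j\sA P_j$, and the operators $\sA P_j$ have orthogonal ranges. Split the
integrand in (\ref{eq:gap}) accordingly, and substitute $u=e^{j-t}$ in the $j$th term:
$$G\ \ge\ \int_{-\infty}^\infty\E\sum_j\norm{\sA P_j(\bar R_{e^{j-t}}-R_{e^{j-t}})\phi}^2\,dt .$$
So the integrand is at most $\delta^2$ for some $t$ with
$\ln(1/\delta)\le t\le\ln(1/\delta)+G/\delta^2+1$. Fix this $t$, and put $u_j=e^{j-t}$. The
operator $R_{u_j}$ commutes with $a$ and is at most $e^{-t}\le\delta$ on the range of $P_j$.
Hence $\sum_j\norm{\sA P_jR_{u_j}\phi}^2\le\delta^2\norm{\sA\phi}^2$, and
\begin{equation}\label{eq:tail}
\Big\|\sum_j\sA P_j\bar R_{u_j}\phi\Big\|_\mu\le\delta+\delta\norm{\xi}_\mu\le3\delta .
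\end{equation}

Now define
$$\sA'_x=\sum_j\bra j\otimes u_j^{-1/2}\sA P_j,\qquad
\phi'_y=\sum_j\ket j\otimes u_j^{1/2}(I-\bar R_{u_j})\phi .$$
The first depends only on $x$, and the second only on $y$. By (\ref{eq:tail}), the
family $\sA'_x\phi'_y$ is within $3\delta$ of $\xi$. Orthogonality of the ranges gives
$\norm{\sA'_x}^2\le e^{t+1}$. For every $s>0$,
$$\sum_j\frac{u_js^2}{(s+u_j)^2}\le s\sum_j\min\Big(\frac{u_j}s,\frac s{u_j}\Big)\le4s.$$
Therefore $\norm{\phi'_y}^2\le4n_y$, where
$n_y=\langle\phi,\bar a\phi\rangle=\E[\norm{\xi_{xy}}^2\,|\,y]$.

If $n_y>4$, then $\E[\norm{\xi_{xy}-\psi_{xy}}^2\,|\,y]\ge(\sqrt{n_y}-1)^2\ge n_y/4$. So the
part of $\xi$ on such $y$ has $\mu$-norm at most $2\delta$. Replace $\phi'_y$ by $0$ for these
$y$, and for those of probability zero. The resulting family $\xi'$ has
$N_A(\xi')\le16e^{t+1}$ and $\norm{\psi-\xi'}_\mu\le\delta+3\delta+2\delta$.
\qed\end{proof}

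Let $\xi$ be a family indexed by $\cX^m\times\cY^m$, and let $i\in[m]$. Write
$d=(x_{<i},y_{>i})$. With all probabilities taken under $\mu^m$, define a family indexed
by $\cX\times\cY$ by
$$\xi^{(i)}_{x_iy_i}=\sum_{d,\,x_{>i},\,y_{<i}}
\sqrt{\Pr(d)\Pr(x_{>i}|y_{>i})\Pr(y_{<i}|x_{<i})}\
\ket{d,x_{>i}}_{\rm Alice}\,\ket{d,y_{<i}}_{\rm Bob}\ \xi_{xy}.$$
The map $\xi\mapsto\xi^{(i)}$ is linear, and $\norm{\xi^{(i)}}_\mu=\norm{\xi}_{\mu^m}$. If $\psi$ is a
solution for $f^{\oplus m}$, then $\psi^{(i)}$ is a solution for $f$: Bob holds all of $y$,
measures as before, and reports the $i$th answer. Its error under $\mu$ is the error of
$\psi$ in coordinate $i$.

\begin{lemma}\label{lem:chain}
If $N_A(\xi)\le K$ with $K\ge1$, then the families $\xi^{(i)}$ have factorizations of the
form $\sA_{x_i}\phi_{y_i}$ whose gaps satisfy $\sum_iG_i\le\norm{\xi}^2_{\mu^m}\ln K+1$. The
same holds with the players exchanged.
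\end{lemma}
\begin{proof}
Let $\xi_{xy}=\sA_x\phi_y$. Then $\xi^{(i)}$ factorizes through
\begin{align*}
\sA^{(i)}_{x_i}&=\sum_d\ketbra d\otimes\sum_{x_{>i}}\sqrt{\Pr(x_{>i}|y_{>i})}\,\ket{x_{>i}}\otimes\sA_x,\\
\phi^{(i)}_{y_i}&=\sum_{d,\,y_{<i}}\sqrt{\Pr(d)\Pr(y_{<i}|x_{<i})}\,\ket d\ket{d,y_{<i}}\,\phi_y .
\end{align*}
Put $M_i=\E[a_x\,|\,x_{\le i},y]$. This depends on $y$ only through $y_{>i}$. The operator
$\sA^{(i)\dagger}_{x_i}\sA^{(i)}_{x_i}$ is block diagonal in $d$ with blocks $M_i$, and its
conditional expectation given $y_i$ has blocks $M_{i-1}$. Hence
$G_i=\E\langle\phi_y,(F(M_i)-F(M_{i-1}))\phi_y\rangle$. The sum over $i$ telescopes. Finally,
$F(M_m)=F(a_x)\le a_x\ln K$ and $-F(M_0)\le I$.

The definition of $\xi^{(i)}$ is unchanged if we exchange the players and reverse the
order of the coordinates. This gives the second claim.
\qed\end{proof}

\subsection{Direct Sum}
The next theorem divides both losses by $m$ at once.

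\begin{theorem}\label{thm:twosided}
Let $\delta\in(0,1/2)$. Suppose that $f^{\oplus m}$ has a solution with error $\epsilon$ and
losses $k_a,k_b$ under $\mu^m$. Then $f$ has a solution with error at most $\epsilon$ under
$\mu$ that is
$\big(O(\frac{k_a/m+1}{\delta^4}),O(\frac{k_b/m+1}{\delta^4}),6\delta\big)$-private under $\mu$.
\end{theorem}
\begin{proof}
Let $\psi$ be the given solution. Take $\xi^A,\xi^B$ from Lem.~\ref{lem:smooth}, and apply
Lem.~\ref{lem:chain} to both. By Markov's inequality there is an $i$ for which each of
the two gaps is at most three times its average. These gaps are
$O((k_a+1)/(m\delta^2))$ and $O((k_b+1)/(m\delta^2))$. Both $(\xi^A)^{(i)}$ and $(\xi^B)^{(i)}$ are
within $\delta$ of $\psi^{(i)}$, which has error at most $\epsilon$. Now apply
Lem.~\ref{lem:gap} once for each player.
\qed\end{proof}

\begin{proofof}{Thm.~\ref{thm:sum}}
Part~1 follows from Thm.~\ref{thm:twosided} and Lem.~\ref{lem:oneway}, after dividing
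$\delta$ by a constant.

For part~2, apply Thm.~\ref{thm:twosided} to every $\mu$, with a small constant multiple of
$\delta^2$ as its parameter. Lem.~\ref{lem:lower} gives
$\log\eff_{\epsilon+\delta}(f)\le\delta^{-O(1)}(\sL_\epsilon(f^{\oplus m})/m+1)$. The upper bound in
Thm.~\ref{thm:char}(2), whose proof works for any error, completes this part.

The lower bound in part~3 follows in the same way from the Boolean case of
Lem.~\ref{lem:lower}. For the upper bound, let $\psi$ be the clean protocol for $f$. It
satisfies (\ref{eq:diff}), for both players, with $K=(2+\gamma(f))^{O(1)}$. Expand
$\psi^{\otimes m}$ into the terms $\Delta^{j_1}\otimes\dots\otimes\Delta^{j_m}$. At most $2^J$ terms have
$\sum_ij_i=J$. Each of them has norm at most $4^m3^{-J}$, and has $N_A,N_B\le4^mK^J$. For
a large constant $C$, the sum of the terms with $J\le Cmj$ is therefore within
$3^{-j}$ of $\psi^{\otimes m}$, and has $N_A,N_B\le K^{O(mj)}$. By Lem.~\ref{lem:series}, the
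loss of $\psi^{\otimes m}$ is $O(m\log K)$.
\end{proofof}

\subsection{Direct Product}
\begin{proofof}{Thm.~\ref{thm:product}}
Fix $\eta\in(0,1/2)$ and a distribution $\mu$. Suppose that the protocol $\psi$ succeeds
under $\mu^m$ with probability greater than $(1-\epsilon)^{\eta^2m/8}$. We claim that $f$ then
has a solution with error at most $\epsilon+\eta$ under $\mu$ that is
$$\Big(O\Big(\frac{a/m+1}{\eta^2}\Big),\ O\Big(\frac{b/m+1}{\eta^2}\Big),\ 6\eta\Big)\mbox{-private under }\mu.$$
This implies the theorem. For the first inequality, let $\eta$ be a small constant
multiple of $\delta$, and use Lem.~\ref{lem:oneway} and Yao's principle. For the second, let
$\eta$ be a small constant multiple of $\delta^2$, and use Lem.~\ref{lem:lower}. Since
$1-\epsilon\le2^{-\epsilon}$, the hypothesis of the claim holds in both cases if $c$ is small
enough.

For $J\subseteq[m]$, let $W_J$ be the event that all answers in $J$ are correct. Start
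with $J=\emptyset$, and keep adding any $i\notin J$ with $\Pr[W_{\{i\}}|W_J]\le1-\epsilon$. At the
end, $p=\Pr[W_J]$ satisfies $(1-\epsilon)^{\eta^2m/8}<p\le(1-\epsilon)^{|J|}$. So more than $m/2$
coordinates remain, and $\ln(1/p)\le\eta^2m/8$. Each remaining coordinate has error less
than $\epsilon$ given $W_J$.

Write $w=(x_J,y_J)$, and let $x,y$ now denote the inputs in the remaining coordinates.
Let $O_{w,y}$ be Bob's projection onto the outcomes that are correct in $J$. Define
$$\xi_{xy}=p^{-1/2}\sum_w\sqrt{\Pr(w)}\,\ket w_{\rm Alice}\ket w_{\rm Bob}\,O_{w,y}\,\psi_{w,xy}.$$
This family has norm $1$ under the distribution of the remaining inputs. Both
players hold $w$, and $O_{w,y}$ is a contraction on Bob's side. So
Lem.~\ref{lem:basic}(e) gives $N_A(\xi)\le4^a/p$ and $N_B(\xi)\le4^b/p$.

Let $\mu_i$ be the distribution of $(x_i,y_i)$ given $W_J$. The coordinates are
independent before conditioning, so $\sum_iD(\mu_i\|\mu)\le\ln(1/p)$, where $D$ is relative
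entropy in nats. Apply Lem.~\ref{lem:chain} to $\xi$, for both players. By Markov's
inequality there is a remaining coordinate $i$ for which the two gaps and
$D(\mu_i\|\mu)$ are each at most four times their average. For this $i$ the gaps are
$O(a/m+1)$ and $O(b/m+1)$, and $D(\mu_i\|\mu)\le\eta^2$.

On the support of $\mu$ we have
$\norm{\xi^{(i)}_{x_iy_i}}^2=\mu_i(x_i,y_i)/\mu(x_i,y_i)$. Let $\psi'$ be obtained by normalizing
each vector of $\xi^{(i)}$, with an arbitrary unit vector in place of a zero vector. Then
$$\norm{\psi'-\xi^{(i)}}_\mu^2=\sum_{x_i,y_i}\big(\sqrt{\mu_i(x_i,y_i)}-\sqrt{\mu(x_i,y_i)}\big)^2
\le D(\mu_i\|\mu)\le\eta^2 .$$
Let Bob measure $\psi'$ as in the original protocol and report the $i$th answer. His
error under $\mu_i$ is the error in coordinate $i$ given $W_J$, which is less than
$\epsilon$. By Pinsker's inequality, his error under $\mu$ is at most $\epsilon+\eta$. Applying
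Lem.~\ref{lem:gap} to $\psi'$ and $\xi^{(i)}$, once for each player, proves the claim.
\end{proofof}

\paragraph{Remarks:}
\begin{enumerate}
\item Thm.~\ref{thm:char} determines the sum of the two worst-case losses. For the pair
of losses, and for a fixed distribution, Lem.~\ref{lem:joint} characterizes only the
smoothed notion of $(k_a,k_b,\delta)$-privacy. We do not know whether the smoothing can
be removed there. The normalization in Lem.~\ref{lem:normalize} charges both players,
and it needs a bound on every input.
\item Thm.~\ref{thm:product} assumes bounds on communication, and it would be false with
privacy losses in their place. A protocol can reveal all of Alice's input with
exponentially small probability, and do nothing otherwise.
\end{enumerate}

\end{document}
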